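\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\var}{\mathrm{expvar}}
\newcommand{\vsub}{\var_{subsp}}
\newcommand{\vproj}{\var_{proj}}
\newcommand{\vnorm}{\var_{norm}}
\newcommand{\spann}{\mathrm{span}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\eqperm}{\stackrel{\mathrm{perm}}{=}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\title{From Bessel's inequality to explained variance block PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Block Principal Component Analysis (PCA) of a matrix $A$ can be freed from the orthogonality constraint on the loadings $Z$ by maximizing a suitable measure of the variance explained by $AZ$. Chavent and Chavent compared six such measures and found two which single out the principal components: the QR adjusted variance and, once weighted, the optimal projected variance. We give a short and self-contained proof of their result. A projected variance is the sum of the squared coefficients of $A$ on an orthonormal family of rank one matrices. Bessel's inequality bounds it, and the case of equality is one matrix equation from which all maximizers can be read. The proof allows repeated singular values, and completes the list of maximizers of the polar projected variance.
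\end{abstract}

\noindent\textbf{Keywords:} PCA, explained variance, correlated components, Bessel's inequality, block optimization.

\section{Introduction}

PCA summarizes an $n\times p$ data matrix $A$ by $m$ components $Y=AZ=[y_1\dots y_m]$, where $Z=[z_1\dots z_m]$ is a matrix of unit norm loadings. Sparse versions of PCA produce correlated components, for which $\|Y\|_F^2$ counts part of the variance several times. The usual remedies are the \emph{adjusted variance} of \citet{ZHT} and the \emph{total variance} of \citet{SH}.

\citet{CC} study these two measures and four others. Three of the six are \emph{projected variances}
\begin{equation}\label{proj}
 \vproj^X(Y)=\sum_{j=1}^m\langle y_j,x_j\rangle^2 ,\qquad X=[x_1\dots x_m],\quad X^TX=I_m ,
\end{equation}
where $X$ is the QR factor of $Y$, its polar (UP) factor, or the matrix which makes \eqref{proj} largest. Their main result is that none of the six measures exceeds the variance explained by PCA, that only the projected ones always penalize correlation, and that, when the latter are maximized over unit norm loadings:
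\begin{itemize}
\item[-] the QR projected variance is maximal at the PCA loadings only,
\item[-] the UP and the optimal projected variances have other maximizers too,
\item[-] strictly decreasing weights remove the extra maximizers of the optimal projected variance.
\end{itemize}
Their proof of the bound, also found in \citet{CCgroup}, encloses an ellipsoid in a box and applies the theorem of the orthoptic sphere, then a trace inequality for the inverse of a Gram matrix, then the maximum principle of \citet{Fan}. The QR and UP cases need in addition an optimality condition, obtained as the limit of an iteration of \citet{JNRS}. The weighted case is treated separately, as in \citet[Sections 2.3 and 2.4]{JNRS}, by eliminating $Z$ and quoting \citet{Brockett}. A more general form of the quoted result is proved by \citet{LWZL}, using majorization and eigenvalue interlacing.

Of these tools we keep only Fan's principle, whose classical proof takes a few lines and is included. The others are replaced by one remark: \emph{the matrices $x_jz_j^T$ are orthonormal, whatever the angles between the loadings}. So Bessel's inequality applies to \eqref{proj}, and at a maximizer its case of equality gives
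\[
 X^TY=D\,Z^TZ\qquad\text{with $D$ diagonal and invertible.}
\]
The QR rule makes this matrix triangular, which forces $Z^TZ=I_m$. The polar rule only makes it symmetric, which leaves room for other solutions. Strictly decreasing weights make it triangular again.

The orthonormality of such rank one terms is familiar in orthogonal tensor approximation \citep{Kolda,WCY}, and is used by \citet{WTH} with both factors orthonormal. Summation by parts is the standard way to handle ordered weights; see for instance \citet[Lemma 4.1]{LWZL}. Our contribution is to derive all the results above from this single case of equality.

Section~\ref{s:def} recalls the definitions and states the theorem. Sections~\ref{s:sub} and~\ref{s:proj} establish the bounds, and Section~\ref{s:max} finds the maximizers. Nothing is assumed beyond elementary linear algebra, including the singular value, QR and polar decompositions.

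\section{Explained variances for non orthogonal loadings}\label{s:def}

Let $A=\sum_{i=1}^r\sigma_iu_iv_i^T$ be a singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_r>0$, and put $\sigma_i=0$ for $i>r$. For $1\le m\le r$ we write
\begin{gather*}
 U_m=[u_1\dots u_m],\qquad V_m=[v_1\dots v_m],\qquad \Sigma_m=\diag(\sigma_1,\dots,\sigma_m),\\
 A_m=U_m\Sigma_mV_m^T,\qquad s_m=\sigma_1^2+\dots+\sigma_m^2 .
\end{gather*}
The notation $Z\eqperm V_m$ means equality up to the order and signs of the columns. To allow for repeated singular values, \emph{a condition involving $U_m$, $V_m$ or $A_m$ is said to hold if it holds for some SVD of $A$}. When $\sigma_1>\dots>\sigma_m>\sigma_{m+1}$, the only freedom is in the signs.

Loadings always have unit norm, and are called \emph{admissible} if $Y=AZ$ has rank $m$. A \emph{rule} assigns to such a $Y$ an orthonormal basis $X$ of $\spann\{Y\}$, with $x_j=y_j/\|y_j\|$ when the $y_j$ are orthogonal. Thus $Y=XM$ with $M=X^TY$ invertible. For the QR rule $M$ is upper triangular with positive diagonal, and for the UP rule it is symmetric positive definite; either requirement determines $X$. The six measures of \citet{CC} are:
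\begin{itemize}
\item[-] the \emph{subspace} (or total) variance $\vsub(Y)=\|A\pr_Z\|_F^2$, where $\pr_Z$ is the orthogonal projector on $\spann\{Z\}$;
\item[-] the \emph{normalized} variances $\vnorm^X(Y)=\sum_j\|t_j\|^{-2}$, where $T=[t_1\dots t_m]=ZM^{-1}$, for the QR and UP rules;
\item[-] the \emph{projected} variances \eqref{proj} for the same rules, denoted by $\vproj^{QR}$ (the adjusted variance) and $\vproj^{UP}$;
\item[-] the \emph{optimal projected} variance $\vproj^{opt}(Y)=\max_{X^TX=I_m}\vproj^X(Y)$.
\end{itemize}
They are tested, on admissible loadings, against three requirements:
\begin{itemize}
\item \textbf{Condition 1}: $\var(AV_m)=s_m$.
\item \textbf{Condition 2}: $\var(Y)\le s_m$.
\item \textbf{Condition 3}: $\var(Y)\le\|Y\|_F^2$, strictly unless the $y_j$ are orthogonal.
\end{itemize}
The maximizers will be described in terms of the vectors
\begin{equation}\label{N}
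 N=[n_1\dots n_m]=U_m\Sigma_m^{-1}V_m^TZ .
\end{equation}
We use them only when $\spann\{Z\}=\spann\{V_m\}$. Then $A_m=A\pr_Z$, so its pseudoinverse $V_m\Sigma_m^{-1}U_m^T$, and hence $N$, do not depend on the SVD. Geometrically, $n_j=U_m\Sigma_m^{-2}U_m^Ty_j$ is normal at $y_j$ to the ellipsoid $\|\Sigma_m^{-1}U_m^Ty\|=1$ of $\spann\{U_m\}$. Orthogonality of the $n_j$ is what \citet{CC} call $(A_m^TA_m)^{-1}$-orthogonality of the loadings.

The next statement gathers their results (Lemmas 4.1 and 4.2, point 2 of Lemma 6.1, and Sections 6.1 to 6.4 of their paper).

\begin{Theorem}\label{main}
Let $1\le m\le r$.
\begin{enumerate}
\item For admissible $Z$ and any rule, $\vproj^X(Y)$, $\vproj^{opt}(Y)$ and $\vnorm^X(Y)$ are at most $\vsub(Y)$. All these measures satisfy Conditions 1 and 2. The projected ones satisfy Condition 3. If $\sigma_1>\sigma_m$, the subspace and normalized ones do not.

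\item For $X^TX=I_m$, one has $\vproj^X(AZ)=s_m$ if and only if
\begin{equation}\label{opt}
 \spann\{Z\}=\spann\{V_m\},\qquad \langle n_j,n_k\rangle=0\quad\text{for } j\ne k,
\end{equation}
and $x_j=\pm n_j/\|n_j\|$ for all $j$. The maximizers of $\vproj^{opt}(AZ)$ are the solutions of \eqref{opt}.

\item The maximizers of $\vproj^{QR}(AZ)$ are the loadings $Z\eqperm V_m$.

\item The maximizers of $\vproj^{UP}(AZ)$ are the solutions of \eqref{opt} such that
\begin{equation}\label{up}
 \langle z_j,z_k\rangle=0\quad\text{whenever}\quad\|n_j\|\ne\|n_k\| .
\end{equation}
If $\sigma_1>\sigma_m$, some of them are not orthogonal.

\item For weights $\mu_1\ge\dots\ge\mu_m>0$,
\begin{equation}\label{weighted}
 \max_{\|z_1\|=\dots=\|z_m\|=1}\ \max_{X^TX=I_m}\ \sum_{j=1}^m\mu_j^2\langle Az_j,x_j\rangle^2=\sum_{j=1}^m\mu_j^2\sigma_j^2 ,
\end{equation}
and $(Z,X)=(V_m,U_m)$ is a maximizer. If the weights decrease strictly, it is the only one up to the signs of the columns.
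\end{enumerate}
\end{Theorem}

The statement departs from the original in two places. Our convention on the SVD is needed when $\sigma_m=\sigma_{m+1}$, since $v_m$ can then be replaced by $v_{m+1}$. And point 4 contains maximizers which are missing from the original list when $m\ge3$; see Section~\ref{s:up}.

\section{Subspace explained variance}\label{s:sub}

The bound on the subspace variance is the maximum principle of \citet{Fan}. Neither this lemma nor the next two require $Z$ to be admissible.

\begin{Lemma}[Subspace variance]\label{l:fan}
One has $\|A\pr_Z\|_F^2\le s_m$, with equality if and only if $\spann\{Z\}=\spann\{V_m\}$.
\end{Lemma}

\noindent Appendix~\ref{a:fan} gives the classical argument.

\section{Projected and normalized explained variances}\label{s:proj}

From now on, given $Z$ and a matrix $X$ with $X^TX=I_m$, we put
\[
 d_j=\langle Az_j,x_j\rangle,\qquad D=\diag(d_1,\dots,d_m),
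\]
so that $\vproj^X(AZ)=\sum_jd_j^2$.

\subsection{Projected explained variances}

\begin{Lemma}[Bessel's identity]\label{l:bessel}
One has
\begin{equation}\label{bessel}
 \|A\pr_Z\|_F^2-\sum_{j=1}^md_j^2=\|A\pr_Z-XDZ^T\|_F^2 .
\end{equation}
\end{Lemma}

\begin{proof}
For the Frobenius scalar product,
\[
 \langle x_jz_j^T,x_kz_k^T\rangle_F=\langle x_j,x_k\rangle\langle z_j,z_k\rangle=\delta_{jk},
 \qquad
 \langle A\pr_Z,x_jz_j^T\rangle_F=x_j^TA\pr_Zz_j=d_j .
\]
So $XDZ^T=\sum_jd_jx_jz_j^T$ is the orthogonal projection of $A\pr_Z$ on the span of the orthonormal matrices $x_jz_j^T$, and \eqref{bessel} is Pythagoras' theorem.
\end{proof}

Together, the two lemmas give
\begin{equation}\label{chain}
 \sum_{j=1}^md_j^2\ \le\ \|A\pr_Z\|_F^2\ \le\ s_m ,
\end{equation}
and hence Condition 2 for the projected and subspace variances. For $Z=V_m$, every rule gives $X=U_m$ and $d_j=\sigma_j$, so \eqref{chain} is an equality throughout and Condition 1 holds. Finally $d_j^2\le\|y_j\|^2$, with equality only if $y_j=d_jx_j$, which proves Condition 3 for the projected variances.

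\subsection{Normalized explained variances}

A normalized variance is the projected variance of other loadings. Indeed $AT=X$, so the unit vectors $z_j'=t_j/\|t_j\|$ satisfy $\langle Az_j',x_j\rangle=1/\|t_j\|$. They span the same space as $Z$, and \eqref{chain} gives
\[
 \vnorm^X(AZ)=\vproj^X(AZ')\le\|A\pr_Z\|_F^2\le s_m .
\]
For $Z=V_m$ one has $t_j=v_j/\sigma_j$, and equality holds. This proves Conditions 1 and 2.

Suppose now that $\sigma_1>\sigma_m$ and that $Z$ is a basis of $\spann\{V_m\}$. Then $T=V_m\Sigma_m^{-1}(U_m^TX)$ with $U_m^TX$ an orthogonal matrix, so $\sum_j\|t_j\|^2=\sum_j\sigma_j^{-2}$. By the Cauchy--Schwarz inequality,
\[
 \vsub(Y)\ge\vnorm^X(Y)\ge\frac{m^2}{\sigma_1^{-2}+\dots+\sigma_m^{-2}}>m\sigma_m^2 .
\]
But $\|Y\|_F^2$ tends to $m\sigma_m^2$ when all $z_j$ approach $v_m$. So both measures violate Condition 3, and point 1 of the theorem is proved.

\section{Block PCA by maximization of explained variance}\label{s:max}

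The four remaining points depend on the case of equality in \eqref{chain}.

\begin{Lemma}[Case of equality]\label{l:eq}
The following properties are equivalent:
\begin{enumerate}
\item[(a)] $\sum_jd_j^2=s_m$;
\item[(b)] $A_m=XDZ^T$;
\item[(c)] $Z$ satisfies \eqref{opt}, and $x_j=\pm n_j/\|n_j\|$ for all $j$.
\end{enumerate}
When they hold, $Z$ is admissible, $D$ is invertible, and
\begin{equation}\label{key}
 X=ND,\qquad Y=X\,(DZ^TZ).
\end{equation}
\end{Lemma}

\noindent The verification is in Appendix~\ref{a:eq}.

\subsection{Maximizers of $\vproj^{QR}(Y)$}\label{s:qr}

Suppose that $\sum_jd_j^2=s_m$ and that $X^TY$ is upper triangular, as happens at a maximizer of $\vproj^{QR}$. By \eqref{key}, the symmetric matrix $Z^TZ=D^{-1}X^TY$ is triangular. Its diagonal entries are $1$, so $Z^TZ=I_m$. Hence
\begin{equation}\label{svd}
 A_m=\sum_{j=1}^md_jx_jz_j^T\quad\text{is an SVD of $A_m$, up to order and signs.}
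\end{equation}
Using it for the first $m$ terms of the SVD of $A$, we get $Z\eqperm V_m$. Conversely, such loadings give orthogonal components with norms $\sigma_1,\dots,\sigma_m$ in some order, hence the value $s_m$. This proves point 3.

If the QR decomposition is computed with column pivoting, the same argument applies to the reordered loadings. The orthogonal components are then sorted by decreasing norm, so the reordered maximizer is $V_m$ up to signs.

\subsection{Maximizers of $\vproj^{UP}(Y)$}\label{s:up}

Let $Z$ be a maximizer and $X$ the polar factor of $Y$. By Lemma~\ref{l:eq}, \eqref{opt} holds and $X^TY=DZ^TZ$. The symmetry of this matrix reads
\[
 (d_j-d_k)\langle z_j,z_k\rangle=0\qquad\text{for all } j,k ,
\]
which implies \eqref{up} because $|d_j|=1/\|n_j\|$.

Conversely, assume \eqref{opt} and \eqref{up}, and take $x_j=n_j/\|n_j\|$. The lemma gives $\sum_jd_j^2=s_m$ and \eqref{key}, with $d_j=1/\|n_j\|>0$. By \eqref{up}, $DZ^TZ$ equals $D^{1/2}Z^TZD^{1/2}$, which is symmetric positive definite. So $X$ is the polar factor of $Y$, and $Z$ is a maximizer.

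If $\sigma_1>\sigma_m$, put $\rho=(\sigma_1^2+\sigma_m^2)^{1/2}$ and
\[
 z_1=\frac{\sigma_1v_1+\sigma_mv_m}{\rho},\qquad z_m=\frac{\sigma_1v_1-\sigma_mv_m}{\rho},\qquad z_j=v_j\quad(1<j<m).
\]
Then $n_1=(u_1+u_m)/\rho$, $n_m=(u_1-u_m)/\rho$, and $n_j=u_j/\sigma_j$ otherwise. So \eqref{opt} and \eqref{up} hold, whereas $\langle z_1,z_m\rangle=(\sigma_1^2-\sigma_m^2)/\rho^2\ne0$. This proves point 4.

\citet[Section 6.2]{CC} list two kinds of maximizers: $Z\eqperm V_m$, and those for which all $d_j$ are equal. For $m=3$ and singular values $3,2,1$, the example above has $D=\diag(\sqrt5,2,\sqrt5)$ and is of neither kind. Their conclusion that $\vproj^{UP}$ is unsuitable for block PCA is not affected.

\subsection{Maximizers of $\vproj^{opt}(Y)$}

The optimal projected variance equals $s_m$ exactly when some $X$ satisfies property (a) of Lemma~\ref{l:eq}. By (c), this happens exactly when $Z$ satisfies \eqref{opt}. So point 2 is the equivalence of (a) and (c).

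\subsection{Maximizers of the weighted optimal projected variance}

Put $\mu_{m+1}=0$. Summation by parts gives
\[
 \sum_{j=1}^m\mu_j^2(\sigma_j^2-d_j^2)=\sum_{k=1}^m(\mu_k^2-\mu_{k+1}^2)\Big[s_k-\sum_{j=1}^kd_j^2\Big].
\]
Each bracket is nonnegative, by \eqref{chain} applied to the first $k$ columns of $Z$ and $X$, and all vanish at $(V_m,U_m)$. This proves \eqref{weighted}.

If the weights decrease strictly, every bracket vanishes at a maximizer, so $|d_k|=\sigma_k$ for all $k$. Moreover \eqref{key}, applied to the first $k$ columns, gives $y_k\in\spann\{x_1,\dots,x_k\}$. Thus $X^TY$ is upper triangular and \eqref{svd} holds, with its terms already in order. Hence $z_j=\pm v_j$ and $x_j=\pm u_j$ for all $j$. This proves point 5 and completes the proof of Theorem~\ref{main}. \qed

\section{Conclusion}

The difference between the subspace variance and any projected variance is the squared distance from $A\pr_Z$ to $XDZ^T$. A projected variance therefore reaches the PCA value exactly when $XDZ^T$ is a truncated SVD approximation $A_m$ of $A$. The QR projected variance and the weighted optimal projected variance recover the principal components for the same reason: at a maximizer both make $DZ^TZ$ triangular, and a triangular Gram matrix is diagonal.

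\section{Appendix}

\subsection{Proof of Lemma \ref{l:fan}}\label{a:fan}

Complete $v_1,\dots,v_r$ to an orthonormal basis of $\mathbb R^p$ and put $c_i=\|\pr_Zv_i\|^2\in[0,1]$. Then $\sum_ic_i=\dim\spann\{Z\}\le m$ and $\|A\pr_Z\|_F^2=\sum_i\sigma_i^2c_i$, so that
\[
 s_m-\|A\pr_Z\|_F^2=\sum_{i\le m}(\sigma_i^2-\sigma_m^2)(1-c_i)+\sum_{i>m}(\sigma_m^2-\sigma_i^2)c_i+\sigma_m^2\Big(m-\sum_ic_i\Big).
\]
All terms are nonnegative. They all vanish if and only if $\spann\{Z\}$ has dimension $m$, contains the $v_i$ with $\sigma_i>\sigma_m$, and is orthogonal to those with $\sigma_i<\sigma_m$. This means that $\spann\{Z\}=\spann\{V_m\}$, after an orthogonal change of the singular pairs belonging to $\sigma_m$. \qed

\subsection{Proof of Lemma \ref{l:eq}}\label{a:eq}

(a)$\Rightarrow$(b). Both inequalities in \eqref{chain} are equalities. Lemma~\ref{l:bessel} gives $XDZ^T=A\pr_Z$, and Lemma~\ref{l:fan} gives $A\pr_Z=AV_mV_m^T=A_m$.

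\smallskip\noindent
(b)$\Rightarrow$(c) and \eqref{key}. Since $A_m$ has rank $m$, the matrix $D$ is invertible, $\spann\{X\}=\spann\{U_m\}$ and $\spann\{Z\}=\spann\{V_m\}$. So $Z$ is admissible and $Y=A_mZ=XDZ^TZ$. Also $A_m^TX=ZD$, and multiplication on the left by $U_m\Sigma_m^{-1}V_m^T$ gives $X=ND$. As the $x_j$ are orthonormal, (c) follows.

\smallskip\noindent
(c)$\Rightarrow$(a). By \eqref{N}, $A^Tn_j=V_mV_m^Tz_j=z_j$. So $A^Tx_j$ is a multiple of the unit vector $z_j$, and $d_j^2=\|A^Tx_j\|^2$. Since $X$ is an orthonormal basis of $\spann\{U_m\}$, we get $\sum_jd_j^2=\|A^TX\|_F^2=\|A^TU_m\|_F^2=s_m$. \qed

\subsection{The optimality condition for $X$}

We have not used point 1 of Lemma 6.1 in \citet{CC}: if $X$ maximizes \eqref{proj} for a fixed $Y$, then $YD=XS$ with $S$ symmetric positive semidefinite. For completeness, here is a proof without iteration. Take a polar decomposition $YD=WS$ with $W^TW=I_m$. The Cauchy--Schwarz inequality and the optimality of $X$ give
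\[
 \tr\,S=\sum_jd_j\langle y_j,w_j\rangle\le\sum_jd_j^2=\tr(X^TWS).
\]
Hence $\|(X-W)S^{1/2}\|_F^2=2\,\tr\,S-2\,\tr(X^TWS)\le0$, and $XS=WS=YD$. \qed

\end{document}
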